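# A Bounded Myopic Optimality Gap in the Censored Newsvendor Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

A newsvendor who observes only sales can learn more about demand by stocking more. How much is this option worth? For Weibull demand with a gamma prior, Besbes, Chaneton and Moallemi (2022) proved that the myopic policy costs at most $O(\log T)$ more than the Bayes-optimal policy over $T$ periods, and they asked what happens without conjugacy. We show that the difference is bounded by a constant, uniformly over horizons and over all priors on any regular class of densities with Hölder exponent above $1/2$. The class may be nonparametric, and the result extends to non-perishable inventory. The threshold is sharp: at exponent $1/2$, the difference can grow like $\log T$. For the gamma-Weibull model we determine its exact order, jointly in the horizon and the prior precision. In that model censoring costs $\Theta(\log T)$, of which optimal exploration recovers only $\Theta(1)$.

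**Keywords:** censored demand, newsvendor, myopic policy, Bayesian dynamic programming, value of information.

## 1 Introduction

After a stockout, a retailer does not know how much more could have been sold. A larger order would have revealed part of the answer, so the optimal Bayesian policy stocks more than is best for the current period. Computing that policy generally requires a dynamic program over beliefs. The myopic policy needs only a quantile of the current forecast.

Besbes, Chaneton and Moallemi (2022), henceforth BCM, support the myopic policy with two theorems. Their Theorem 2 shows, for general priors, that myopic orders converge to the informed order, but gives no finite time guarantee. Their Theorem 3 treats the gamma-Weibull model and bounds the excess cost of the myopic policy by $O(\log T)$. It does so by comparison with a retailer who observes all demand. That comparison charges the myopic policy for the entire effect of censoring, including the part that no policy can avoid. Here we compare the myopic and optimal policies directly.

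**Main contributions.** Write $G_T$ for the expected $T$-period cost of the myopic policy minus that of the optimal policy.

1. We prove that $G_T\le C$ for every horizon and every prior on a regular class of densities with smoothness $\alpha>1/2$ (Theorem 1). The constant depends only on the class and the service level. We do not assume conjugacy, identifiability, a finite-dimensional parameter, or any smoothness of the prior.

2. We show that the exponent $1/2$ is the exact threshold (Theorem 2). For every $\alpha>0$ the gap is $O(\log T)$, and for $\alpha\le1/2$ a single prior attains this order.

3. Under the hypotheses of BCM's Theorem 3, with prior shape parameter $a$, we prove matching upper and lower bounds (Theorem 3):
$$G_T\asymp \mathbb E[D_1]\,\frac{T^3}{a(a+T)^3}.$$
BCM bound the relative gap by $O(T^{-1}\log T)$ for large $T$ and by $O(a^{-1})$ for large $a$. The true orders are $T^{-1}$ and $a^{-4}$.

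**Related literature.** The benefit of stocking more was studied by Lariviere and Porteus (1999) and Ding et al. (2002). The gamma-Weibull model is tractable because of the conjugacy found by Braden and Freimer (1991) and the scaling reduction of Azoury (1985), Lariviere and Porteus (1999) and Bisi et al. (2011). Besides BCM, the closest work is Chuang and Kim (2023). They show that the myopic gap can be large when parameter uncertainty is high, and relate it to the posterior index of dispersion of mean demand. Our emphasis is on uniformity in the horizon and in the prior.

Another literature measures regret against a retailer who knows the demand distribution. Huh and Rusmevichientong (2009) and Besbes and Muharremoglu (2013) obtain square-root and logarithmic rates. Chen et al. (2025) and Mukherjee et al. (2026) obtain $\tilde O(\sqrt T)$ bounds for Thompson sampling. A regret bound alone cannot give Theorem 1, because the optimal policy may itself have unbounded regret.

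Our proofs borrow several techniques. Bounding Bayesian decision loss through mutual information follows Russo and Van Roy (2016) and Xu and Raginsky (2022). Bounding information through a finite cover follows Yang and Barron (1999). We also apply confidence bounds to a Bayesian policy, as in Russo and Van Roy (2014), average past decisions, as in Polyak and Juditsky (1992), and use the stockout martingale of BCM.

Section 2 sets out the model. Section 3 treats general priors, and Sections 4 and 5 treat the gamma-Weibull model. Section 6 concludes. The Supplement contains all proofs.

## 2 Problem Formulation

A parameter $\theta$ is drawn from a prior on a standard Borel space. Given $\theta$, demands $D_1,D_2,\dots\ge0$ are i.i.d. with a jointly measurable density $f(\cdot|\theta)$. We assume $\mathbb E[D_1]<\infty$. For a service level $r\in(0,1)$, stocking $y$ costs
$$L(y,D)=(y-D)^++\frac r{1-r}(D-y)^+$$
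and reveals $D\wedge y$. Leftovers are discarded, except in Section 3.3. We write $f$, $F$ and $q$ for the random demand density, its distribution function and its $r$-fractile.

A policy chooses each order as a function of past sales. Let $V_T^*$ be the infimum of the expected $T$-period cost over policies. Randomization does not lower this value, since one can fix the random seed. The myopic order $y_t$ solves
$$P(D_t\le y_t\mid\mathcal F_{t-1})=r,$$
where $\mathcal F_{t-1}$ is the myopic sales history. Its cost is $V_T^m$. Let $V_T^o$ and $V_T^i$ be the optimal costs when demand is observed and when $\theta$ is known, respectively. Then $V_T^i\le V_T^o\le V_T^*\le V_T^m$. Using BCM's terms *myopic optimality gap* and *cost of censoring*, put
$$G_T=V_T^m-V_T^*,\qquad \mathsf{MOG}=\frac{G_T}{V_T^*},\qquad \mathsf{COC}=\frac{V_T^*-V_T^o}{V_T^o}.$$

Let $\mathrm{KL}$ denote Kullback–Leibler divergence.

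**Definition 1.** Let $\alpha\in(0,1]$. A class $\mathcal D$ of densities on $\mathbb R_+$ is *$\alpha$-regular* if there are an interval $J=[u,v]\subset(0,\infty)$ and constants $\rho,m,M,\Lambda>0$ such that:

- **(R1)** Every $f\in\mathcal D$ satisfies $m\le f\le M$ on $J$, and its fractile $q$ lies in $J_0=[u+\rho,v-\rho]$.
- **(R2)** Every $f\in\mathcal D$ satisfies $|f(x)-f(q)|\le\Lambda|x-q|^\alpha$ on $J$.
- **(R3)** For each $\eta>0$, there are finitely many densities $g_1,\dots,g_N$ with $\min_j\mathrm{KL}(f\|g_j)\le\eta$ for all $f\in\mathcal D$.

The first two conditions are local. The third is a compactness condition, with no restriction on how fast $N$ grows.

**Proposition 1.**

*(a) The densities on $[0,1]$ with common positive lower and upper bounds and a common $\alpha$-Hölder constant form an $\alpha$-regular class.*

*(b) Let $\Theta$ be a compact metric space. Suppose that $f(x|\theta)>0$ and $\partial_xf(x|\theta)$ are continuous on $(0,\infty)\times\Theta$, and that $\mathrm{KL}(f(\cdot|\theta')\|f(\cdot|\theta))\to0$ as $\theta'\to\theta$. Then the class of all mixtures of these densities is $1$-regular.*

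Part (b) includes Weibull, gamma and lognormal demand with both parameters unknown in a compact set.

## 3 Finite Time Analysis for General Priors

### 3.1 A Uniform Bound

**Theorem 1.** *Let $\mathcal D$ be $\alpha$-regular with $\alpha>1/2$. There are $c,C>0$, depending only on $\mathcal D$ and $r$, with the following property. For every prior on $\mathcal D$, every $T$, and every policy with orders $x_t$,*
$$\sum_{t=1}^T\mathbb E[L(x_t,D_t)]\ \ge\ V_T^m-C+c\sum_{t=1}^T\mathbb E\big[(|x_t-y_t|\wedge\rho)^2\big],\tag{1}$$
*where the two policies face the same demands and each sees only its own sales. In particular,*
$$G_T\le C\qquad\text{and}\qquad \mathsf{MOG}\le C/T.$$

Thus the regret of the myopic policy matches the optimal regret up to an additive constant, prior by prior. Inequality (1) also describes the optimal orders: their truncated squared distances from the myopic orders have a bounded expected sum.

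The proof has three steps.

1. We introduce an observer who sees the sales of both policies. The total advantage of this observer over the myopic policy is at most a constant times the information about $\theta$ revealed in the intervals $[y_t,x_t]$.

2. A short interval of width $w$ reveals information of order $w^{1+2\alpha}+wt^{-2\alpha/(2\alpha+1)}$, up to logarithms. Long intervals are handled by (R3).

3. Departing from the observer's preferred order has a quadratic cost. When $\alpha>1/2$, this absorbs the information gain, except for a summable remainder of order $t^{-4\alpha/(2\alpha+1)}$, again up to logarithms.

### 3.2 The Smoothness Threshold

**Theorem 2.**

*(a) If $\mathcal D$ is $\alpha$-regular for some $\alpha>0$, then for every prior on $\mathcal D$ and every $T$,*
$$G_T\le V_T^m-V_T^i\le C(1+\log T),$$
*where $C$ depends only on $\mathcal D$ and $r$.*

*(b) For every $r\in(0,1)$, there is a prior on uniformly $1/2$-Hölder densities on $[0,1]$, with values in $[1/2,3/2]$, and there are $c,C>0$, such that*
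$$G_T\ge c\log T-C\qquad\text{for all }T.$$

The class in (b) is $\alpha$-regular for every $\alpha\le1/2$, so Theorem 1 fails throughout that range. In the construction, each digit of $q$ is encoded in a small oscillation of the density just above $q$. The myopic policy rarely stocks enough to see the oscillation, while a policy that deliberately overstocks can read the digits cheaply.

### 3.3 Non-Perishable Case

Now let leftovers carry over, starting from zero inventory. The myopic policy orders up to $y_t$, so its stock levels are $s_1=y_1$ and $s_t=y_t\vee(s_{t-1}-D_{t-1})$. It pays $L(s_t,D_t)$ and observes $D_t\wedge s_t$.

**Theorem 1NP.** *Let $\mathcal D$ be $\alpha$-regular with $\alpha>1/2$. Suppose there are $\Lambda',\zeta>0$ such that $F(x)\le\Lambda'x^\zeta$ for all $x\ge0$ and all members of $\mathcal D$. Then, with non-perishable inventory, the myopic cost exceeds the optimal cost by at most a constant independent of the prior and the horizon.*

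## 4 Exact Orders for Gamma-Weibull Demand

Let $F(x|\theta)=1-e^{-\theta x^\ell}$ with $\ell>0$ known, and let $\theta$ have a gamma prior with shape $a>1/\ell$ and rate $S$. The fractile now ranges over $(0,\infty)$, so Theorem 1 does not apply. A separate argument gives a sharper conclusion.

Fix $a_0>1/\ell$. The symbols $\asymp$ and $\lesssim$ hide positive constants that depend only on $(\ell,r,a_0)$.

**Theorem 3.** *Uniformly over $a\ge a_0$, $S>0$ and $T\ge2$,*
$$G_T\asymp\mathbb E[D_1]\,\frac{T^3}{a(a+T)^3},\tag{2}$$
$$V_T^m-V_T^o\asymp\mathbb E[D_1]\,\log\Big(1+\frac{T^2}{a^2}\Big).\tag{3}$$
*Consequently, $\mathsf{MOG}\asymp T^2/(a(a+T)^3)$.*

The quantity in (3) is the one bounded in BCM's Theorem 3. It does grow logarithmically, for every $\ell$, so no refinement of the comparison with $V_T^o$ could give (2).

To see where (2) comes from, suppose $n$ periods remain. After normalization, one more uncensored observation is worth about $n/(a(a+n))$. Making that observation more likely has a quadratic cost, so the net gain is of the order of the square of this value. These squares are summable along the learning path.

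## 5 Comparison with the Cost of Censoring

BCM found numerically that the MOG is much smaller than the COC, and asked for an analytical comparison.

**Corollary 1.** *In the setting of Theorem 3,*
$$\frac{G_T}{V_T^m-V_T^o}\lesssim\frac1{a\log(2+T/a)}.$$
*Whenever $a\vee T$ is sufficiently large, $\mathsf{COC}\asymp T^{-1}\log(1+T^2/a^2)$. For all sufficiently large $a$,*
$$\sup_T\mathsf{MOG}\asymp a^{-2},\qquad \sup_T\mathsf{COC}\asymp a^{-1}.$$

Optimal exploration therefore recovers a vanishing share of the loss from censoring as the horizon or the prior precision grows.

## 6 Concluding Remarks

For regular demand classes with smoothness above $1/2$, the value of exploration stays bounded however long the horizon is. At smoothness $1/2$ this can fail. The regularity conditions are stronger than those BCM need for convergence of orders, and Theorem 2 shows that some such strengthening is necessary. We have not tracked how the constants depend on $r$ and $\ell$. They may be large when demand is nearly deterministic and the service level is low, which is where BCM observe substantial gaps. Determining that dependence is a natural next question.

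---

# Supplement

## A Proofs for Section 2

**Proof of Proposition 1.** (a) If $m\le f\le M$, then $q\in[r/M,\,1-(1-r)/M]$. So (R1) and (R2) hold with $\rho=(r\wedge(1-r))/(2M)$ and $J=[\rho,1-\rho]$. Condition (R3) follows from the Arzelà–Ascoli theorem and the bound $\mathrm{KL}(f\|g)\le\int(f-g)^2/g$.

(b) By Pinsker's inequality and positivity of the densities, the fractile is continuous in $\theta$. It therefore ranges in a compact interval $J_0\subset(0,\infty)$. On a slightly larger interval $J$, the densities have common positive bounds and a common Lipschitz constant. These properties pass to mixtures, which gives (R1) and (R2).

By compactness, partition $\Theta$ into $N$ measurable pieces such that $\mathrm{KL}(f(\cdot|\theta)\|g_j)\le\eta$ on piece $j$, for some density $g_j$. Consider a mixture $f$ that gives the pieces weights $\nu_j$. Joint convexity gives $\mathrm{KL}(f\|\sum_j\nu_jg_j)\le\eta$. Rounding the weights up to multiples of $\eta/N$ and renormalizing adds at most $\log(1+\eta)$. Only finitely many rounded mixtures occur, which proves (R3). □

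## B Proofs for Section 3

In B.1–B.3, constants depend only on $\mathcal D$ and $r$, and $C$ may change from line to line. We treat both inventory models together. Let $s_t$ be the myopic stock level, with $s_t=y_t$ in the perishable case. Put $Y_t=D_t\wedge s_t$ and $\mathcal F_t=\sigma(Y_1,\dots,Y_t)$.

Every mixture of members of $\mathcal D$ satisfies (R1). Hence $y_t\le s_t$, and both lie in $J_0$. Suppose a mixture has distribution function $\bar F$, fractile $h$ and expected cost $\bar L(\cdot)$. Since $\bar L'=(\bar F-r)/(1-r)$,
$$\bar L(y)-\bar L(h)\ge c_1(|y-h|\wedge\rho)^2\ \ (y\ge0),\qquad \bar L(y)-\bar L(h)\le c_2(y-h)^2\ \ (y\in J),\tag{B.1}$$
where $c_1=m/(2(1-r))$ and $c_2=M/(2(1-r))$.

### B.1 What the Myopic Policy Learns

Put $\delta_t=\sqrt{\log(t+1)/t}$ and $\bar y_n=n^{-1}\sum_{j\le n}y_j$.

**Lemma B1.** *Under (R1), $P(|y_t-q|>C\delta_t)\le Ct^{-8}$. In particular, $\mathbb E|y_t-q|^p\le C\delta_t^p$ for $1\le p\le4$.*

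**Proof.** Fix $n\ge2$ and put $\tau=6\log n$.

*Step 1: orders above $q$.* Let $N_t(x)=\#\{j\le t:y_j\ge x\}$. Let $\hat F_t(x)$ be the fraction of these periods in which $D_j<x$; it is $\mathcal F_t$-measurable. The periods are selected before their demands are drawn. So, given $\theta$, the selected indicators form an initial segment of an i.i.d. Bernoulli$(F(x))$ sequence.

Let $E$ be the event that
$$|\hat F_t(x)-F(x)|\le\sqrt{\tau/N_t(x)}$$
whenever $x\in J\cap n^{-1}\mathbb Z$, $t\le n$ and $N_t(x)\ge1$. Hoeffding's inequality and a union bound give $P(E^c)\le Cn^{-10}$. By Doob's maximal inequality, the event $E'=\{\max_{t\le n}P(E^c|\mathcal F_t)\le1/n\}$ fails with probability at most $Cn^{-9}$.

Work on $E\cap E'$. Take a grid point $x>q$ with $N:=N_n(x)-1\ge1$, and let $t+1\le n$ be the last period with $y_{t+1}\ge x$. Then $N_t(x)=N$, and
$$r\ge\mathbb E[F(x)|\mathcal F_t]\ge\hat F_t(x)-\sqrt{\tau/N}-1/n\ge F(x)-3\sqrt{\tau/N}.$$
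Since $F(x)-r\ge m(x-q)$, every grid point $x>q$ satisfies
$$N_n(x)\le1+\frac{9\tau}{m^2(x-q)^2}.$$
By rounding down, the same bound with $36$ in place of $9$ holds for all $x\in[q+2\sqrt{\tau/n},v]$. Using $N_n\le n$ closer to $q$, we obtain
$$\sum_{j\le n}(y_j-q)^+=\int_q^vN_n(x)\,dx\le C\sqrt{n\tau}.$$

*Step 2: orders below $q$.* Write
$$R_n:=\sum_{j\le n}(F(y_j)-r)=\sum_{j\le n}(\mathbb I_{\{D_j<y_j\}}-r)-\sum_{j\le n}(\mathbb I_{\{D_j<y_j\}}-F(y_j)).\tag{B.2}$$
The first sum on the right is a martingale for $(\mathcal F_t)$, and the second is a martingale for $(\mathcal F_t\vee\sigma(\theta))$. The Azuma–Hoeffding inequality gives $|R_n|\le2\sqrt{n\tau}$ with probability at least $1-4n^{-12}$. Also,
$$m\sum_{j\le n}(q-y_j)^+\le M\sum_{j\le n}(y_j-q)^++|R_n|.$$
So the event $E''=\{|\bar y_n-q|\le C\delta_n\}$ fails with probability at most $Cn^{-9}$.

*Step 3: the next order.* The predictive density is at least $m$ on $J$, so
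$$m|y_{n+1}-\bar y_n|\le\big|\mathbb E[F(\bar y_n)-r\mid\mathcal F_n]\big|\le C\delta_n+CP((E'')^c|\mathcal F_n).$$
By Markov's inequality, the last conditional probability exceeds $1/n$ with probability at most $Cn^{-8}$. This proves the tail bound, after enlarging $C$ to cover $t\le2$. The moment bounds follow because $|y_t-q|\le v$. □

**Lemma B2.** *If $\alpha>1/2$, there are $\mathcal F_{t-1}$-measurable variables $\hat f_t\in[m,M]$ with $\sum_{t\ge1}\mathbb E(\hat f_t-f(q))^4\le C$.*

**Proof.** Put $b=t^{-1/(2\alpha+1)}$. Set $\hat f_t=m$ until $t\ge6$ and $b\le\rho/2$. After that, let $\mathcal T=\{j:t/2\le j<t\}$ and consider the cells $[kb,(k+1)b)\subset J$ with $k\in\mathbb Z$. Select the rightmost cell whose right endpoint is at most $\min_{j\in\mathcal T}y_j$. All demands in that cell during $\mathcal T$ are observed. Let $\hat f_t$ be their number divided by $b|\mathcal T|$, clipped to $[m,M]$.

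Apply Bernstein's inequality given $\theta$, with a union bound over all cells. With probability at least $1-Ct^{-7}$, the normalized demand count of every cell is within $C\sqrt{\log t/(tb)}$ of the average of $f$ on that cell. Since $\delta_t\le Cb$, Lemma B1 places the selected cell within $Cb$ of $q$ with probability at least $1-Ct^{-7}$. By (R2),
$$\mathbb E(\hat f_t-f(q))^4\le C\Big(b^{4\alpha}+\frac{\log^2t}{t^2b^2}+t^{-7}\Big)\le Ct^{-4\alpha/(2\alpha+1)}\log^2t.$$
This is summable because $\alpha>1/2$. □

### B.2 The Value of Additional Information

Fix a competing policy with orders $x_t$. Define
$$z_t=s_t\vee x_t,\qquad Z_t=D_t\wedge z_t,\qquad \mathcal H_t=\sigma(Z_1,\dots,Z_t).$$
By induction, $\mathcal H_t$ contains both sales histories, and $x_t,y_t,s_t$ are $\mathcal H_{t-1}$-measurable. Let $h_t$ be the $r$-fractile of $D_t$ given $\mathcal H_{t-1}$. Let
$$i_t=I(\theta;Z_t\mid\mathcal H_{t-1},Y_t),$$
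where $I$ denotes conditional mutual information, averaged over the conditioning variables. By (R3), $I(\theta;D_1,\dots,D_t)\le\log N+t\eta$, so the information terms below are finite.

**Lemma B3.** $\displaystyle 2m^2\sum_{t\le T}\mathbb E(y_t-h_t)^2\le\sum_{t\le T}i_t.$

**Proof.** Put $I_t=I(\theta;\mathcal H_t|\mathcal F_t)$, so $I_0=0$. Given $(\theta,\mathcal F_{t-1})$, the sale $Y_t$ is independent of $\mathcal H_{t-1}$. Expanding $I(\theta,Y_t;\mathcal H_{t-1}|\mathcal F_{t-1})$ in the two possible orders therefore gives
$$I_{t-1}=I(Y_t;\mathcal H_{t-1}|\mathcal F_{t-1})+I(\theta;\mathcal H_{t-1}|\mathcal F_t).$$
The chain rule also gives $I_t=I(\theta;\mathcal H_{t-1}|\mathcal F_t)+i_t$. Subtracting and summing,
$$\sum_{t\le T}I(Y_t;\mathcal H_{t-1}|\mathcal F_{t-1})=\sum_{t\le T}i_t-I_T\le\sum_{t\le T}i_t.$$
The event $\{Y_t<y_t\}$ has probability $r$ given $\mathcal F_{t-1}$. Its probability given $\mathcal H_{t-1}$ differs from $r$ by at least $m|y_t-h_t|$. By Pinsker's inequality, the $t$-th term on the left is at least $2m^2\mathbb E(y_t-h_t)^2$. □

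**Lemma B4.** *Let $\alpha>1/2$ and $w_t=(x_t-y_t)^+$. For each $\epsilon>0$ there is a constant $C_\epsilon$, depending only on $(\epsilon,\mathcal D,r)$, such that*
$$\sum_{t\le T}i_t\le\epsilon\sum_{t\le T}\mathbb E(w_t\wedge\rho)^2+C_\epsilon.$$

**Proof.** Let $P_t$ be the law of $Z_t$ given $(\mathcal H_{t-1},Y_t)$. A superscript denotes further conditioning, so $i_t=\mathbb E\,\mathrm{KL}(P_t^\theta\|P_t)$.

Let $\kappa$ be a function of $\theta$, let $E\in\mathcal H_{t-1}$, and let $Q$ be a distribution determined by $(\kappa,\mathcal H_{t-1},Y_t)$. Splitting the log-likelihood ratio gives
$$\mathbb E[\mathbb I_E\mathrm{KL}(P_t^\theta\|Q)]=\mathbb E[\mathbb I_E\mathrm{KL}(P_t^\theta\|P_t^\kappa)]+\mathbb E[\mathbb I_E\mathrm{KL}(P_t^\kappa\|Q)].\tag{B.3}$$
We split $i_t$ according to whether $w_t$ exceeds a number $\bar w\in(0,\rho/2]$, chosen below.

*Short intervals: $E=\{w_t\le\bar w\}$.* By (B.3) with constant $\kappa$, replacing $P_t$ by any $Q$ determined by $(\mathcal H_{t-1},Y_t)$ gives an upper bound. If $Y_t<s_t$ or $z_t=s_t$, then $Z_t=Y_t$, and we take $Q$ to be this point mass. Otherwise, let $Q$ be the law of $(s_t+\xi)\wedge z_t$, where $\xi$ is exponential with rate $\hat\lambda=\hat f_t/(1-r)$.

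In the latter case, $[s_t,z_t]\subset[y_t,y_t+w_t]\subset[u,v-\rho/2]$, and on this last interval $1-F\ge m\rho/2$. So by (R1) and (R2), the hazard rate $\lambda=f/(1-F)$ satisfies $|\lambda(x)-f(q)/(1-r)|\le C|x-q|^\alpha$ there. The log-likelihood ratio of $P_t^\theta$ to $Q$ is
$$\mathbb I_{\{Z_t<z_t\}}\log\frac{\lambda(Z_t)}{\hat\lambda}-\int_{s_t}^{Z_t}(\lambda(x)-\hat\lambda)\,dx.$$
Taking its expectation and using $\log y\le y-1$,
$$\begin{aligned}\mathrm{KL}(P_t^\theta\|Q)&=\int_{s_t}^{z_t}\frac{1-F(x)}{1-F(s_t)}\Big[\lambda(x)\log\frac{\lambda(x)}{\hat\lambda}-\lambda(x)+\hat\lambda\Big]dx\\&\le\int_{s_t}^{z_t}\frac{(\lambda(x)-\hat\lambda)^2}{\hat\lambda}\,dx\\&\le Cw_t\big[w_t^{2\alpha}+|y_t-q|^{2\alpha}+(\hat f_t-f(q))^2\big].\end{aligned}$$
Choose $\bar w$ so that $C\bar w^{2\alpha-1}\le\epsilon/2$. By Young's inequality, the last line is at most
$$\epsilon w_t^2+C_\epsilon\big[|y_t-q|^{4\alpha}+(\hat f_t-f(q))^4\big].$$
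Since $4\alpha>2$, Lemmas B1 and B2 bound the sum over $t$ of the expected bracket. Short intervals therefore contribute at most $\epsilon\sum_t\mathbb E[w_t^2\mathbb I_{\{w_t\le\bar w\}}]+C_\epsilon$.

*Long intervals: $E=\{w_t>\bar w\}$.* Apply (R3) with $\eta=\epsilon\bar w^2$, and let $\kappa$ be the least index with $\mathrm{KL}(f\|g_\kappa)\le\eta$. Use (B.3) with $Q=P_t$. Because $Y_t$ is determined by $(\mathcal H_{t-1},Z_t)$, the second term on the right is at most
$$I(\kappa;Z_t|\mathcal H_{t-1},Y_t)\le I(\kappa;Z_t|\mathcal H_{t-1}).$$
These bounds sum to $I(\kappa;\mathcal H_T)\le\log N$.

To bound the first term, use (B.3) again, now with $Q$ equal to the conditional law of $Z_t$ given $Y_t$ when $D_t$ has density $g_\kappa$. The chain rule and data processing give
$$\mathbb E[\mathrm{KL}(P_t^\theta\|Q)\mid\theta,\mathcal H_{t-1}]\le\mathrm{KL}(f\|g_\kappa)\le\eta.$$
So the first term is at most $\eta P(E)\le\epsilon\,\mathbb E[(w_t\wedge\rho)^2\mathbb I_E]$. Adding the two cases proves the lemma. □

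### B.3 The Upper Bounds

**Proof of Theorem 1.** With all sums over $t\le T$, put
$$A=\sum\mathbb E(|x_t-h_t|\wedge\rho)^2,\quad B=\sum\mathbb E(y_t-h_t)^2,\quad W=\sum\mathbb E(|x_t-y_t|\wedge\rho)^2.$$
Then $W\le2A+2B$. Lemmas B3 and B4, with $\epsilon$ small enough, give $(c_1+c_2)B\le c_1W/4+C$. Applying (B.1) conditionally on $\mathcal H_{t-1}$,
$$\sum\mathbb E[L(x_t,D_t)-L(y_t,D_t)]\ge c_1A-c_2B\ge\frac{c_1}2W-(c_1+c_2)B\ge\frac{c_1}4W-C.\tag{B.4}$$
In the perishable case this is (1). The bound on the MOG follows from $V_T^*\ge V_T^i\ge T\,\mathbb E(q-D_1)^+\ge Tm\rho^2/2$. □

**Proof of Theorem 1NP.** The stock levels $x_t$ of any non-perishable policy are functions of its past sales, so (B.4) applies to them. By (B.1), $\mathbb E[L(s_t,D_t)-L(y_t,D_t)]\le c_2\mathbb E(s_t-y_t)^2$. It remains to sum these terms.

Unrolling the inventory recursion gives
$$s_t=\max_{j\le t}\Big(y_j-\sum_{i=j}^{t-1}D_i\Big).$$
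With probability at least $1-Ct^{-7}$, two things hold. First, $|y_j-q|\le C\delta_t$ for all $j\in[t/2,t]$, by Lemma B1. Second, $\sum_{t/2\le i<t}D_i\ge v$, by Hoeffding's inequality and $P(D_i\ge u|\theta)\ge1-r$.

On this event the terms with $j<t/2$ are nonpositive, and $0\le s_t-y_t\le(C\delta_t-D_{t-1})^+$. Hence $\mathbb E(s_t-y_t)^2\le C\delta_t^{2+\zeta}+Ct^{-7}$, which is summable. □

**Proof of Theorem 2(a).** By (R2),
$$\big|R_n-nf(q)(\bar y_n-q)\big|\le\Lambda\sum_{j\le n}|y_j-q|^{1+\alpha}.$$
By Lemma B1, the right side has $L^2$ norm at most $C\sum_{j\le n}\delta_j^{1+\alpha}\le C\sqrt n$. By (B.2), $\|R_n\|_2\le\sqrt n$. Therefore $\mathbb E(\bar y_n-q)^2\le C/n$.

Since $y_{n+1}$ minimizes expected cost given $\mathcal F_n$, (B.1) gives
$$\mathbb E L(y_{n+1},D_{n+1})\le\mathbb E L(\bar y_n,D_{n+1})\le\mathbb E L(q,D_{n+1})+C/n.$$
The first period adds at most $c_2v^2$ to the regret. Summing over $n$ completes the proof. □

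### B.4 The Lower Bound

**Proof of Theorem 2(b).** Here $c,C>0$ depend only on $r$. We will choose a small $\eta\in(0,1]$ and then a large $K\ge10$. Put $\epsilon_k=K^{-k}$.

*Step 1: the prior.* Let $d=(r\wedge(1-r))/2$ and $u=r-d$. Fix a Lipschitz function $\varphi$ on $[0,1]$ that vanishes on $[r-d,r+d]$ and has $\int_0^u\varphi=-1$ and $\int_0^1\varphi=0$. Let $\theta=(b_1,b_2,\dots)$ be independent fair bits, and put
$$q_k=r+\sum_{j=1}^kb_j\epsilon_j,\qquad q=\lim_kq_k,\qquad J_k=[q_{k-1}+2\epsilon_k,\ q_{k-1}+3\epsilon_k)\quad(k\ge1).$$
Then $0\le q-q_{k-1}\le\frac{10}9\epsilon_k$. For large $K$, the intervals $J_k$ are disjoint subsets of $(q,r+d)$. Define
$$\psi_k(x)=K^{1/4}\epsilon_k^{1/2}\sin\Big(\frac{2\pi(x-q_{k-1})}{\epsilon_k}\Big)\mathbb I_{J_k}(x),\qquad f=1+(q-r)\varphi+\sum_{k\ge1}b_k\psi_k.$$

Each $\psi_k$ integrates to zero, vanishes at the ends of $J_k$, is bounded by $K^{-1/4}$, and has $1/2$-Hölder constant at most $CK^{1/4}$. So for large $K$, $f$ is a density with values in $[1/2,3/2]$, and its $1/2$-Hölder constant is bounded uniformly in $\theta$.

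On $[u,q]$ we have $F(x)=x+r-q$, so $q$ is the $r$-fractile. The regret of an order $y\in[0,1]$, meaning its expected excess cost over $q$ given $\theta$, lies between $c(y-q)^2$ and $C(y-q)^2$.

Both policies considered below order at least $r$. They can therefore compute
$$\hat q_n=u+r-\frac1n\sum_{j\le n}\mathbb I_{\{D_j<u\}}.$$
Its error $e_n=|\hat q_n-q|$ satisfies
$$P(e_n>x)\le2e^{-2nx^2},\qquad \mathbb Ee_n^2\le\frac1{4n},\qquad \mathbb Ee_n^4\le\frac C{n^2}.\tag{B.5}$$
Let $\tilde\theta_n$ be a bit sequence whose fractile is closest to $\hat q_n$, with ties resolved toward the smaller fractile. That fractile is within $2e_n$ of $q$. Sequences that differ among their first $k-1$ bits have fractiles at least $\frac89\epsilon_{k-1}$ apart. Thus the first $k-1$ bits of $\tilde\theta_n$ are correct outside the event
$$B_{n,k}=\{e_n>\epsilon_{k-1}/4\}.$$

*Step 2: the myopic policy rarely reaches $J_k$.* Fix $k\ge2$, and let $N_k=\#\{t\ge1:y_t>\inf J_k\}$. Let $x$ be the left endpoint of $J_k$ computed from $\tilde\theta_n$.

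Outside $B_{n,k}$ we have $x=\inf J_k$, so $F(x)-r\ge\epsilon_k/4$. On $B_{n,k}$ we have $x\ge q-2e_n$, so $F(x)-r\ge-3e_n\ge\epsilon_k/4-4e_n$. In all cases,
$$F(x)-r\ge\epsilon_k/4-4e_n\mathbb I_{B_{n,k}}.$$
If $y_{n+1}>x$, then $\mathbb E[F(x)|\mathcal F_n]\le r$, which forces $\mathbb E[e_n\mathbb I_{B_{n,k}}|\mathcal F_n]\ge\epsilon_k/16$. Markov's inequality, the Cauchy–Schwarz inequality and (B.5) now give
$$P(y_{n+1}>\inf J_k)\le P(y_{n+1}>x)+P(B_{n,k})\le\frac{20}{\epsilon_k}\mathbb E[e_n\mathbb I_{B_{n,k}}]\le\frac{20}{\epsilon_k\sqrt n}e^{-n\epsilon_{k-1}^2/16}.$$
Summing over $n$,
$$\mathbb EN_k\le1+\frac C{\epsilon_k\epsilon_{k-1}}\le\frac C{K\epsilon_k^2}.\tag{B.6}$$

*Step 3: the myopic policy pays for each bit.* We use the standard two-point testing argument. Let $\theta'$ be $\theta$ with bit $k$ flipped, and mark its associated objects with primes. Then
$$f-f'=\pm(\epsilon_k\varphi+\psi_k)+\sum_{j>k}b_j(\psi_j-\psi_j').$$
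We have $\|\psi_k\|_2^2=K^{1/2}\epsilon_k^2/2$, and the last sum has $L^2$ norm at most $2\epsilon_k$.

For an order $y\le\inf J_k$, deleting $\psi_k$ from the density that contains it does not change the law of sales. Using data processing and $\mathrm{KL}(f\|f')\le2\|f-f'\|_2^2$, the divergence between the two laws of sales at any order $y$ is at most
$$C\epsilon_k^2\big(1+K^{1/2}\mathbb I_{\{y>\inf J_k\}}\big).$$
By the chain rule and (B.6), the divergence between the two $n$-period myopic histories, averaged over $\theta$, is at most $Cn\epsilon_k^2+CK^{-1/2}$.

Choose $c_0\in(0,1]$, depending only on $r$, so that this is at most $1/2$ for all large $K$ and all $n\le t_k:=\lfloor c_0/\epsilon_k^2\rfloor$. By the Pinsker and Jensen inequalities, the average total variation distance is then at most $1/2$. Also, $(y-q)^2+(y-q')^2\ge\epsilon_k^2/2$ for every $y$, and $\theta'$ has the same law as $\theta$. Hence
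$$\mathbb E(y_t-q)^2\ge\epsilon_k^2/8\qquad(t\le t_k).$$
For every $k\ge2$, the expected myopic regret over the periods $(t_{k-1},t_k]$ is therefore at least a constant $c_*>0$ that depends only on $r$.

*Step 4: a policy that reads the bits.* Take $K$ large enough that $\eta K^2\ge1$. Put $n_0=0$ and $n_k=\lceil\eta/\epsilon_k^2\rceil$. Phase $k$ consists of the periods $(n_{k-1},n_k]$. Its length lies between $\eta/(2\epsilon_k^2)$ and $2\eta/\epsilon_k^2$.

At the start of phase $k$, the policy holds a guess of the first $k-1$ bits. It computes $J_k$ from this guess and orders the right endpoint throughout the phase. Each demand scores $+1$ if it falls in the left half of that interval, $-1$ if it falls in the right half, and $0$ otherwise. The scores can be computed from sales. Put $\sigma_k=\frac2\pi K^{1/4}\epsilon_k^{3/2}$.

At the end of the phase, the policy replaces its guess by the first $k-1$ bits of $\tilde\theta_{n_k}$ and appends a $k$-th bit:

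- If the guess did not change, it appends $1$ when the average score exceeds $\sigma_k/2$, and $0$ otherwise.
- If the guess changed, it appends a fair coin toss.

Consider the scores defined from the true $J_k$ and the uncensored demands. Given $\theta$, they are i.i.d. with mean $b_k\sigma_k$ and second moment $\epsilon_k\ge\sigma_k$. By Bernstein's inequality, the test based on them errs with probability at most $e^{-c\eta\sqrt K}$.

Let $\pi_k$ be the probability that the guess after phase $k$ is wrong, with $\pi_0=0$. A wrong guess requires one of three events: $B_{n_k,k}$ occurs, the test just described errs, or both the previous guess and the coin are wrong. Thus
$$\pi_k\le2e^{-\eta K^2/8}+e^{-c\eta\sqrt K}+\pi_{k-1}/2,$$
and so $\pi_k\le Ce^{-c\eta\sqrt K}$ for all $k$.

In phase $k+1$, the order is within $3\epsilon_{k+1}$ of $q$ if the guess is right. For $k\ge1$ it is always within $2\epsilon_k+2e_{n_k}$ of $q$. By the Cauchy–Schwarz inequality and (B.5), the expected regret of the phase is at most
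$$\frac{C\eta}{\epsilon_{k+1}^2}\Big[\epsilon_{k+1}^2+\big(\epsilon_k^2+n_k^{-1}\big)\sqrt{\pi_k}\Big]\le C\eta+CK^2e^{-c\eta\sqrt K}.$$
Phase 1 has regret at most $C\eta$. Choose $\eta$, and then $K$, so that every phase has expected regret at most $c_*/2$.

*Step 5: comparison.* Let $t_k\le T<t_{k+1}$. Then $T\le n_{k+2}$, because $\eta K^2\ge c_0$. Regret is nonnegative in every period, so
$$G_T\ge(k-1)c_*-(k+2)c_*/2.$$
Since $k=\log T/(2\log K)+O(1)$ and $K$ is now fixed, the claim follows. □

## C Proofs for Sections 4 and 5

Put $\gamma=1/\ell$. Under the belief $(a,S)$,
$$P(D\ge y)=(1+y^\ell/S)^{-a},\qquad \mu(a,S):=\mathbb E[D]=S^\gamma\mu(a,1).$$
After an order $y$, the belief becomes $(a+1,S+D^\ell)$ if $D<y$, and $(a,S+y^\ell)$ otherwise (Braden and Freimer, 1991).

We parameterize orders by
$$p=1-(1+y^\ell/S)^{-(a-\gamma)}\in[0,1).$$
By scaling, $\mathbb E L(y,D)=\mu(a,S)\Phi(a,p)$ for a function $\Phi$ that does not depend on $S$. Direct substitution gives
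$$P(D\ge y)\,\mu(a,S+y^\ell)=(1-p)\mu(a,S).$$
Since the posterior mean is a martingale, it follows that
$$\mathbb E[\mathbb I_{\{D<y\}}\mu(a+1,S+D^\ell)]=p\,\mu(a,S).$$
Backward induction in the Bellman equation therefore gives $V_n^*=\mu(a,S)U_n^*(a)$, where $U_0^*=0$ and
$$U_{n+1}^*(a)=\inf_{p\in[0,1)}\big\{\Phi(a,p)+pU_n^*(a+1)+(1-p)U_n^*(a)\big\}.\tag{C.1}$$
This is the Bellman equation of a controlled chain that pays $\Phi(a,p)$ and moves from $a$ to $a+1$ with probability $p$.

The myopic action is $p_a=1-(1-r)^{1-\gamma/a}\in[p_{a_0},r]$. Write $\Phi(a)=\Phi(a,p_a)$, and let $A_t$ be the chain under myopic actions, with $A_0=a$. The same induction gives the normalized myopic and uncensored costs:
$$U_n^m(a)=\sum_{t=0}^{n-1}\mathbb E\,\Phi(A_t),\qquad U_n^o(a)=\sum_{t=0}^{n-1}\Phi(a+t).\tag{C.2}$$

**Lemma C1.** *Uniformly over $a'\ge a\ge a_0$:*

*(a) $\Phi(a)\asymp1$ and $\Phi(a)-\Phi(a')\asymp1/a-1/a'$.*

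*(b) $\Phi(a,p)-\Phi(a)\gtrsim(p-p_a)^2$ for $p_a\le p<1$, and $\Phi(a,p)-\Phi(a)\lesssim(p-p_a)^2$ for $p_a\le p\le(1+r)/2$.*

**Proof.** Take $S=a$ and $\epsilon=1/a$. Then $D$ has the law of $g_\epsilon(X)$, where $X$ is standard exponential and
$$g_\epsilon(x)=\Big(\int_0^xe^{\epsilon s}ds\Big)^\gamma.$$
This function is defined for all $\epsilon$ in the compact interval $[0,1/a_0]$, and
$$x^\gamma\le g_\epsilon(x)\le x^\gamma e^{\gamma x/a_0},\qquad \gamma/a_0<1.\tag{C.3}$$
In particular, $\mu(a,a)\asymp1$. Put $x_r=-\log(1-r)$.

(a) At the $r$-fractile $y$, the expected cost is $\mathbb E[D|D\ge y]-\mathbb E[D]$. So
$$1+\Phi(a)=\frac{\mathbb E[g_\epsilon(X)\mid X\ge x_r]}{\mathbb E[g_\epsilon(X)]}=:H(\epsilon).$$
Since $g_\epsilon$ is strictly increasing, $H>1$. Next, $\partial_\epsilon\log g_\epsilon(x)=\gamma\chi_\epsilon(x)$, where
$$\chi_\epsilon(x)=\frac{\int_0^xse^{\epsilon s}ds}{\int_0^xe^{\epsilon s}ds}\in(0,x)$$
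is strictly increasing in $x$. By (C.3) and dominated convergence, $H$ is continuously differentiable on $[0,1/a_0]$, and
$$(\log H)'(\epsilon)=\gamma\big(\tilde{\mathbb E}[\chi_\epsilon(X)\mid X\ge x_r]-\tilde{\mathbb E}[\chi_\epsilon(X)]\big)>0.$$
Here $\tilde{\mathbb E}$ uses the density proportional to $g_\epsilon(x)e^{-x}$. By compactness, $H-1\asymp1$ and $H'\asymp1$, which proves (a).

(b) Put $\beta=1-\gamma\epsilon\in[\beta_0,1]$, where $\beta_0=1-\gamma/a_0>0$. The order $y=g_\epsilon(x)$ corresponds to $p=1-e^{-\beta x}$. Differentiating the cost gives
$$\partial_p\Phi(a,p)=\big(1-e^{-(x-x_r)}\big)\frac{g_\epsilon'(x)e^{\beta x}}{\beta\,\mu(a,a)}.$$
For $x\ge x_r$, the first factor satisfies
$$1-e^{-(x-x_r)}\asymp1-e^{-\beta(x-x_r)}=\frac{p-p_a}{1-p_a}\asymp p-p_a.$$
Moreover, $g_\epsilon'(x)e^{\beta x}\ge\gamma x^{\gamma-1}e^{\beta_0x}$, which is bounded away from zero on $[x_r,\infty)$. If $p_a\le p\le(1+r)/2$, then $x$ stays in a fixed compact subset of $(0,\infty)$, so $g_\epsilon'(x)e^{\beta x}$ is also bounded above. Integrating from $p_a$ to $p$ proves (b). □

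**Proof of Theorem 3.**

*Step 1: the value of one observation.* Put $\Delta_n(a)=U_n^m(a)-U_n^m(a+1)$. Separating the first period from $U_{n+1}^m(a)$, and then the last, gives
$$\Phi(a)+U_n^m(a)-p_a\Delta_n(a)=U_{n+1}^m(a)=U_n^m(a)+\mathbb E\,\Phi(A_n).$$
By Lemma C1(a),
$$\Delta_n(a)=\frac{\Phi(a)-\mathbb E\,\Phi(A_n)}{p_a}\asymp\mathbb E\Big[\frac{A_n-a}{aA_n}\Big]\asymp\frac n{a(a+n)}.\tag{C.4}$$
The last step uses $a\le A_n\le a+n$ and $\mathbb E[A_n-a]\ge p_{a_0}n$.

Now take any control of the chain in (C.1), with states $B_t$, actions $\pi_t$ and $B_0=a$. Telescoping the myopic value function along its path, as in the usual performance-difference identity, shows that its saving relative to $U_T^m(a)$ is
$$\sum_{t=0}^{T-1}\mathbb E\Big[(\pi_t-p_{B_t})\Delta_{T-1-t}(B_t)-\big(\Phi(B_t,\pi_t)-\Phi(B_t)\big)\Big].\tag{C.5}$$
Define
$$d_k=\frac{T-1-k}{(a+k)(a+T-1)},\qquad 0\le k\le T-1.$$

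*Step 2: upper bound.* If $\pi_t\le p_{B_t}$, the bracket in (C.5) is nonpositive. Otherwise, by Lemma C1(b) and maximization of a quadratic, it is $\lesssim\Delta_{T-1-t}(B_t)^2$. In this case $\pi_t\ge p_{a_0}$. Also, $B_t=a+k$ implies $t\ge k$. So by (C.4), the bracket is $\lesssim\pi_td_k^2$ on $\{B_t=a+k\}$.

The chain leaves each state at most once, so $\sum_t\mathbb E[\pi_t\mathbb I_{\{B_t=a+k\}}]\le1$. Hence
$$U_T^m(a)-U_T^*(a)\lesssim\sum_kd_k^2.$$

*Step 3: lower bound.* Use the control $\pi_t=p_{B_t}+\eta\Delta_{T-1-t}(B_t)$. By (C.4), $\Delta$ is uniformly bounded. So for a small $\eta>0$ depending only on $(\ell,r,a_0)$, we have $\pi_t\le(1+r)/2$. Decreasing $\eta$ if necessary, Lemma C1(b) makes the bracket in (C.5) at least $\frac\eta2\Delta_{T-1-t}(B_t)^2$. Since $B_t\le a+t$, this is $\gtrsim d_t^2$. Hence
$$U_T^m(a)-U_T^*(a)\gtrsim\sum_kd_k^2.$$

To evaluate the sum, note that $\sum_{k<n}(a+k)^{-2}\asymp n/(a(a+n))$. Use $T-1-k\le T$ for an upper bound, and keep only $k\le(T-1)/2$ for a lower bound. For $T\ge2$ this gives
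$$\sum_kd_k^2\asymp\frac{T^3}{a(a+T)^3},$$
which proves (2).

*Step 4: the uncensored benchmark.* By (C.2) and Lemma C1(a),
$$U_T^m(a)-U_T^o(a)\asymp\sum_{t=1}^{T-1}\mathbb E\Big[\frac{a+t-A_t}{A_t(a+t)}\Big].$$
Since $\mathbb E[A_t-a]\le rt$, the $t$-th term is at least $(1-r)t/(a+t)^2$.

In the other direction, $A_t-a$ stochastically dominates a binomial variable $\xi$ with parameters $(t,p_{a_0})$, and $\mathbb E[1/(1+\xi)]\le1/((t+1)p_{a_0})$. Together with $A_t\ge a$, this gives $\mathbb E[1/A_t]\lesssim1/(a+t)$. The $t$-th term is therefore $\asymp t/(a^2+t^2)$. Comparing the sum with $\int_0^Tt\,dt/(a^2+t^2)$ proves (3).

Finally, (C.2) and Lemma C1(a) give $V_T^o\asymp V_T^m\asymp T\,\mathbb E[D_1]$. The value $V_T^*$ lies between these two, which gives the order of the MOG. □

**Proof of Corollary 1.** Put $z=T/a$. By Theorem 3,
$$\frac{G_T}{V_T^m-V_T^o}\asymp\frac{z^3}{a(1+z)^3\log(1+z^2)}\lesssim\frac1{a\log(2+z)}.$$
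The right side tends to zero as $a\vee T\to\infty$ with $a\ge a_0$. Once the left side is at most $1/2$, we have $V_T^*-V_T^o\asymp V_T^m-V_T^o$, which gives the order of the COC.

The upper bounds on the two suprema follow from $T^2/(a+T)^3\le1/a$ and $\log(1+z^2)\le z$. Taking $T=\lceil a\rceil+1$ gives the matching lower bounds. □
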